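# On the Correctness of Graduated Non-Convexity in Outlier-Robust Registration: Positive Definite Weights Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

*Iteratively reweighted least-squares (IRLS) with graduated non-convexity (GNC) often registers point clouds correctly even though most matches are wrong. Its general theory only guarantees convergence to stationary points. We determine exactly which robust losses make it a correct algorithm. We consider rigid motions of $\mathbb R^d$ under arbitrary smooth constraints, with wrong matches that form a positive semidefinite kernel, as they do when two views of a scene are matched through a common descriptor. We prove that GNC tracks the ground truth for all such scenes and all outlier rates below 100% if and only if its weight function is positive definite on $\mathbb R^{d+2}$. The Geman–McClure, Cauchy and Welsch weights pass this test. With them, two-view registration at inlier rate $\alpha$ succeeds from $O(\alpha^{-2}\log^2(1/\alpha))$ matches, which is optimal for the model up to the logarithm. Noise and some adversarial matches are tolerated. Truncated least-squares and clipped $\ell_p$ weights fail the test. For every weight that fails it, there is a scene on which both the global minimizer and the IRLS iterates are wrong by almost a half-turn.*

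> *Despite their strong empirical performance, straightforward IRLS algorithms generally lack strong theoretical guarantees.*
>
> Gilad Lerman, Kang Li, Tyler Maunu & Teng Zhang [9]

## 1. Introduction

### 1.1. The Outlier-Robust Registration Problem

Let $d\ge2$. We want to estimate a tuple of rigid motions $v^*=(T_1^*,\dots,T_N^*)$ in a closed smooth submanifold $\mathcal C\subset \mathrm{SE}(d)^N$. The data are $m$ putative matches $(j_i,x_i,y_i)$, each asserting that $T^*_{j_i}x_i\approx y_i$. The *residual* of a match $(j,x,y)$ at $v=(T_1,\dots,T_N)$ is
$$r(v)=\|T_jx-y\|.$$
For $N=1$ this includes point cloud registration ($\mathcal C=\mathrm{SE}(d)$), rotation search ($\mathcal C=\mathrm{SO}(d)$), and hand-eye calibration ($\mathrm{SO}(3)$ acting on $3\times3$ matrices by conjugation). In these problems $\mathcal C$ is a subgroup. In multiway registration, $j$ indexes pairs of scans and $\mathcal C$ is the set of cycle-consistent relative poses.

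We describe a robust loss by its *weight function* $w$ and a *scale* $\sigma>0$:
$$w_\sigma(r)=w(r/\sigma),\qquad \rho_\sigma(r)=\int_0^r u\,w_\sigma(u)\,du,\qquad \hat F_\sigma(v)=\frac1m\sum_{i=1}^m\rho_\sigma(r_i(v)).$$
We write $\rho=\rho_1$ and $\rho_\infty(r)=r^2/2$. The following assumption is in force throughout.

**Assumption 1.** The function $w:[0,\infty)\to[0,1]$ is non-increasing and left-continuous, $w(0+)=w(0)=1$, and for some $a>1$ the function $r^aw(r)$ is non-increasing for large $r$.

Examples are truncated least-squares (TLS), with $w=\mathbf 1\{r\le1\}$, and the clipped $\ell_p$ weight $\max\{r,1\}^{p-2}$ with $p<1$. Further examples are what we call the *standard weights*:
$$w(r)=(1+r^2)^{p/2-1}\quad(p<1),\qquad\text{or}\qquad w(r)=e^{-r^2}. \tag{1}$$
They give the smoothed $\ell_p$, Cauchy ($p=0$), Geman–McClure ($p=-2$) and Welsch losses. Algorithm 1 alternates reweighting with a decrease of the scale.

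> **Algorithm 1: GNC-IRLS**
>
> 1. Input: matches, a weight function $w$, and a schedule $\sigma_0\ge\sigma_1\ge\dots>0$.
> 2. Let $v^{(0)}\in\operatorname{argmin}_{v\in\mathcal C}\sum_i r_i(v)^2$.
> 3. For $t=0,1,\dots$, let $v^{(t+1)}\in\operatorname{argmin}_{v\in\mathcal C}\sum_i w_{\sigma_t}\big(r_i(v^{(t)})\big)\,r_i(v)^2$.

As in [12, 20], we assume that each least-squares problem is solved globally. For registration, one singular value decomposition does this.

### 1.2. Guarantees for GNC in Vision & Optimization

**Convergence Versus Correctness.** GNC is due to Blake and Zisserman [3], who doubted that a general correctness proof could be found. It is widely used with the Geman–McClure and TLS losses [20, 21], sometimes with adaptive schedules [14]. Peng, Kümmerle and Vidal [12] proved that accumulation points of majorized GNC schemes are stationary. Their theorem treats TLS, $\ell_p$ and Geman–McClure alike. They prove recovery of the ground truth for Gaussian linear regression, building on [7, 10], while their experiments concern registration with up to 90% outliers. They ask why these methods work so well, and they leave recovery guarantees beyond the $\ell_p$-loss open.

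Global recovery by IRLS has since been proved for subspaces [9]. The theory of graduated optimization in [8] assumes that the minimizers at consecutive scales share a convex basin. Here such a property has to be derived from the data.

**Recovery of Rigid Motions.** Convex relaxations recover a rigid motion when the inliers dominate [1], and moment relaxations return a list of candidates at high outlier rates [4]. The closest result at arbitrary outlier rates is that of Orozco Bohorquez, Khoo and Ying [11]. They show that the gradient flow of the unsquared loss recovers a rotation from noiseless inliers when points and outliers are uniform on a sphere. Wu, Khoo and Wang [19] identify a vanishing fraction of inliers from Gram matrices of high-dimensional isotropic Gaussian data. In both models the expected loss of an outlier does not depend on the rotation. On a general scene the outliers have a landscape of their own, which can be far steeper than that of the inliers.

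**Positive Definite Kernels.** In correspondence-free registration, it is known that the kernel correlation of a cloud with a moved copy is largest at the true alignment [15], [5, Proposition 12]; see also [6]. This observation and Schoenberg's Hilbert space embedding [13] underlie our Lemma 1. We also use the screw curves of von Neumann and Schoenberg [17], and the classical passage between radial functions in dimensions $d$ and $d+2$ [18]. These works do not analyze GNC.

### 1.3. Our Contribution

- In Section 2 we introduce a model of wrong matches that allows arbitrary shapes, repeated structures and symmetries. We show that GNC-IRLS is correct in this model **if and only if $w$ is positive definite on $\mathbb R^{d+2}$** (Theorem 1).
- In Section 3 we give explicit sample sizes and schedules, allowing for noise and adversarial matches (Theorem 2). To our knowledge, this is the first recovery guarantee for Geman–McClure GNC [20, 21] in registration. We also extend the superlinear rate of [12] to all these problems and outlier rates (Proposition 1).
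- In Section 4 we show that every other weight can be wrong by almost a half-turn (Theorem 3). This applies to GNC-TLS, to the variants MS-GNC-TLS and GNC-IRLS$_p$ ($p<1$) of [12], and to globally optimal TLS solvers.

## 2. GNC-IRLS: Model & Correctness

### 2.1. A Model of Wrong Matches

For the analysis, replace $x$ by $T_j^*x$ and $\mathcal C$ by $\mathcal C(v^*)^{-1}$. The ground truth is then the identity $I$, and a subgroup $\mathcal C$ is unchanged. We choose units so that all points lie in the unit ball $\mathbb B$. The error of an estimate is
$$\delta(v)=\max_j\max_{x\in\mathbb B}\|T_jx-x\|.$$

**Definition 1.** A law $Q$ of $(j,x,y)$ is a *confusion law* if it is invariant under exchanging $x$ and $y$, and $\mathbb E_Q[g(j,x)g(j,y)]\ge0$ for every bounded measurable real function $g$.

**Example 1.** Let $\mu$ be any distribution of scene points. The following are confusion laws, and so are their mixtures.

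- *Random matches.* The points $x,y$ are independent with law $\mu$.
- *Equal descriptors.* A descriptor value is drawn, and $x,y$ are drawn independently from the points having that value.
- *Similarity scores.* $Q\propto k(x,y)\mu(dx)\mu(dy)$ for a bounded non-negative positive semidefinite kernel $k$. An example is the exponential of the inner product of two feature vectors.

**Problem 1.** For an inlier rate $\alpha\in(0,1]$ and a confusion law $Q$, let
$$P=\alpha P_{\rm in}+(1-\alpha)Q.$$
Under $P_{\rm in}$, the noise is arbitrary subject to $\|x-y\|\le\tau$. The inliers determine the pose, in the sense that for some $\kappa>0$,
$$\mathbb E_{P_{\rm in}}\|T_jx-x\|^2\ge\kappa\,\delta(v)^2\qquad(v\in\mathcal C). \tag{2}$$
The goal is to recover the ground truth from matches whose empirical law $\hat P$ is close to $P$.

In 3D registration, (2) holds for some $\kappa$ whenever the inliers are not collinear. We measure closeness by the *discrepancy*
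$$\Delta=\sup_A|\hat P(A)-P(A)|.$$
Here $A$ ranges over the sets $\{q_j(x,y)\le0,\ q'_j(x,y)\le0\}$, where $q_j,q_j'$ are polynomials of degree at most two. These sets have VC dimension $O(Nd^2)$.

Suppose that $m$ matches are drawn independently from $P$, and that an adversary then replaces $\eta m$ of them by arbitrary matches between points of $\mathbb B$. For a class of VC dimension $V$, the expected uniform deviation is $O(\sqrt{V/m})$ [16, Theorem 8.3.23]. With the bounded differences inequality, this gives
$$\Delta\le\eta+O\Big(\sqrt{(Nd^2+u)/m}\Big)\quad\text{with probability at least }1-e^{-u}. \tag{3}$$

### 2.2. Correctness of GNC-IRLS

A schedule is *$(\bar\sigma,\theta)$-slow* if $\sigma_0\ge\bar\sigma$ and $(1-\theta)\sigma_t\le\sigma_{t+1}\le\sigma_t$ for all $t$. It may tend to zero or stop at a positive scale.

**Definition 2.** GNC-IRLS is *correct* for $w$ in dimension $d$ if for every $\mathcal C,\kappa,\alpha$ there are $\Delta_0,\bar\sigma,\theta>0$ with the following property. On every instance of Problem 1 with $\tau=0$ and $\Delta\le\Delta_0$, every $(\bar\sigma,\theta)$-slow schedule gives $\delta(v^{(t)})\le\sigma_t$ for all $t$.

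The last inequality is the invariant that [12, Theorem 2] establishes for linear regression. We call $w$ *positive definite on $\mathbb R^n$* if all matrices $\big(w(\|z_k-z_l\|)\big)_{k,l}$ with $z_k\in\mathbb R^n$ are positive semidefinite.

**Theorem 1 (Correctness of GNC-IRLS).** *GNC-IRLS is correct for $w$ in dimension $d$ if and only if $w$ is positive definite on $\mathbb R^{d+2}$. If $w$ is not, correctness already fails for $\mathcal C=\mathrm{SE}(d)$.*

The standard weights are mixtures of Gaussians, so they are positive definite in every dimension. A positive definite function that is constant near the origin is constant everywhere. This excludes TLS, both of its surrogates in [12], and the clipped $\ell_p$ weights. Complete rejection of large residuals is still possible, since $(1-r)_+^3$ is positive definite on $\mathbb R^5$ [2].

**Remark 1** (*From Monotone to Completely Monotone*). The stationarity theorem of [12] asks that $w(\sqrt{\cdot}\,)$ be non-increasing. By Schoenberg's theorem [13], correctness in all dimensions holds exactly when $w(\sqrt{\cdot}\,)$ is completely monotone.

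The next lemma explains the role of positive definiteness. Let $P^\circ$ be obtained from $P$ by setting $y=x$ on the inliers, and let
$$E_\sigma(v)=\mathbb E_{P^\circ}\big[\rho_\sigma(r(v))-\rho_\sigma(r(I))\big].$$

**Lemma 1 (The Excess Loss Is a Squared Distance).** *Let $w$ be positive definite on $\mathbb R^{d+2}$. For each $\sigma<\infty$ there is a map $f$ from $\mathrm{SE}(d)^N$ into a real Hilbert space with $f(I)=0$ and $\|f(v)-f(v')\|^2=E_\sigma(v'^{-1}v)$. Moreover,*
$$\alpha\kappa\,\rho_\sigma(\delta(v))\le E_\sigma(v)\le \tfrac d2\,\delta(v)^2\qquad(v\in\mathcal C,\ 0<\sigma\le\infty). \tag{4}$$

Thus the global minimizer of $E_\sigma$ does not move with $\sigma$. The outliers can still create many local minima, and their curvature can exceed that of the inliers by a factor of order $1/\alpha$. The main task is to keep the iterates in the right basin at every scale.

## 3. Convergence Rates for Positive Definite Weights

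From now on, $c$ and $C$ denote positive constants that depend only on $\mathcal C$ (including $d$ and $N$), $\kappa$ and $w$. In particular, they do not depend on $Q$ or $\alpha$. Put $\Lambda=1+\log(1/\alpha)$ and $s_t=\min\{\sigma_t,1\}$.

**Theorem 2.** *Let $w$ be positive definite on $\mathbb R^{d+2}$. There are $L,\bar\sigma\ge1$ and $\theta>0$, depending only on $\mathcal C,\kappa,w,\alpha$, such that the following holds. If $\Delta\le c\alpha/L$ and the schedule is $(\bar\sigma,\theta)$-slow, then*
$$\delta(v^{(t)})\le s_t/L\qquad\text{for every $t$ with }\tau\le c\,s_t/L.$$
*For these $t$, every global minimizer of $\hat F_{\sigma_t}$ obeys the same bound. For the standard weights one can take*
$$\bar\sigma=\frac{C}{\sqrt\alpha},\qquad\theta=\frac{c\,\alpha}{\Lambda},\qquad L=\begin{cases}C\Lambda&\text{if $\mathcal C$ is a subgroup},\\ C/\sqrt\alpha&\text{in general.}\end{cases}$$

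We spell out three consequences for the standard weights.

**(i)** If $\mathcal C$ is a subgroup, then by (3) it suffices to have $m\ge C\alpha^{-2}\Lambda^2$ matches, of which a fraction $c\alpha/\Lambda$ may be adversarial. For general $\mathcal C$, including multiway registration, these bounds become $C\alpha^{-3}$ and $c\alpha^{3/2}$.

**(ii)** If $\tau=0$, the schedule $\sigma_{t+1}=(1-\theta)\sigma_t$ gives linear convergence to the exact ground truth. The algorithm needs no initial guess.

**(iii)** If $0<\tau\le c/L$, stopping the schedule at $\sigma=L\tau/c$ gives error at most $\tau/c$. This bound does not depend on the outlier rate.

### 3.1. Is the Sample Size Optimal?

Let $R_\varphi$ denote the rotation by $\varphi$ in the first two coordinates. Define two laws $P_\pm$ by drawing $x$ uniformly from $\mathbb B$, setting $y=x$ with probability $(1\pm\alpha)/2$, and setting $y=R_\pi x$ otherwise. Their average $Q$ is a confusion law, because
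$$\mathbb E_Q[g(x)g(y)]=\tfrac14\mathbb E\big(g(x)+g(R_\pi x)\big)^2.$$
So $P_+$ and $P_-$ are instances of Problem 1 with ground truths $I$ and $R_\pi$.

Distinguishing them amounts to finding the sign of a coin's bias $\pm\alpha/2$, which takes $\Omega(\alpha^{-2})$ samples. Both are also within total variation distance $\alpha/2$ of $Q$. For registration in the class of Problem 1, no estimator can therefore improve the sample size or the adversarial fraction in (i) by more than logarithmic factors.

### 3.2. Superlinear Rates at Any Outlier Rate

Once the scale is small, the superlinear schedule of [12] can take over.

**Proposition 1.** *Let $w(r)=(1+r^2)^{p/2-1}$ with $p<1$, and suppose that $\tau=0$ and $\Delta\le\alpha\kappa/4$. Put*
$$\beta=\frac C\alpha\Big(1+\frac1m\sum_{i:\,x_i\ne y_i}\|x_i-y_i\|^{p-1}\Big).$$
*If $\delta(v^{(t)})\le\sigma_t$, then $\delta(v^{(t+1)})\le\beta\sigma_t^{2-p}$.*

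Under the hypotheses of both results, start at $\bar\sigma$ and run the linear schedule until $\beta\sigma_t^{1-p}\le1/2$. Then set $\sigma_{t+1}=\beta\sigma_t^{2-p}$. Each further step raises $\beta\sigma_t^{1-p}$ to the power $2-p$. Error $\epsilon$ is reached within
$$O\big(\alpha^{-1}\Lambda\log\beta+\log\log(1/\epsilon)\big)$$
iterations. The final phase is quadratic for Cauchy and quartic for Geman–McClure.

## 4. Failure: Geman–McClure Versus TLS

**Example 2.** Let the scene be the three vertices of an equilateral triangle whose side equals the TLS threshold $\sigma$. Match each vertex correctly with probability $q>1/3$, and otherwise to one of the other two at random. This is Problem 1 with $\alpha=(3q-1)/2$.

The expectation of $\min\{r^2,\sigma^2\}$ is $(1-q)\sigma^2$ at the truth. After a rotation by $60^\circ$ about the center it is $(2-q)\sigma^2/3$. So TLS prefers the wrong pose whenever $q<1/2$.

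In this example the error is smaller than the threshold. The next theorem gives an error as large as the scene, for an arbitrarily small threshold. Recall that $\operatorname{tr}R_\pi=d-4$.

**Theorem 3.** *Suppose that $w$ is not positive definite on $\mathbb R^{d+2}$. Let $\mathcal C=\mathrm{SE}(d)$ and $\vartheta\in(0,1)$. For every sufficiently small $\sigma>0$ there is an instance $P$ of Problem 1, with $\tau=0$ and with $x$ and $y$ each uniform on $\mathbb B$, that has the following property.*

*Let $P_{\rm bad}$ be the law of $(x,R_{\pi/2}x)$, and draw $m$ independent matches from $P_\eta=(1-\eta)P+\eta P_{\rm bad}$.*

1. *For every sufficiently small $\eta\ge0$, with probability tending to $1$ as $m\to\infty$, every global minimizer $(R,\mathbf t)$ of $\hat F_\sigma$ has $\operatorname{tr}R\le d-4+\vartheta$.*
2. *Let $\eta>0$ be sufficiently small. Fix any sequence of weight functions that satisfy Assumption 1 and eventually equal $w_\sigma$. Run IRLS from least-squares with these weights. With probability tending to $1$ as $m\to\infty$, we have $\operatorname{tr}R^{(t)}\le d-4+\vartheta$ for all large $t$.*

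In two and three dimensions, the trace bound says that the rotation error is close to $180^\circ$. Part 2 covers every prescribed continuation that ends at $w_\sigma$, including those that change the shape of the weight, as GNC-TLS does. The contamination $\eta$ only breaks a symmetry and can be arbitrarily small. For small $\eta$ and large $m$, Theorem 2 applies to the same data, and Geman–McClure GNC reaches error at most $\sigma/L$.

## 5. Conclusion, Limitations, and Future Work

**Conclusion.** Majorization makes GNC convergent, and positive definiteness of the weight makes it correct. Losses that look interchangeable in the convergence theory, such as the clipped and smoothed $\ell_p$-losses, fall on opposite sides of this criterion.

**Limitations & Future Work.** A confusion law treats the two views symmetrically. Asymmetry caused by partial overlap is covered only through $\Delta$. Rigidity is essential. With an unknown scale factor $b$, the derivative of $\mathbb E_Q\,\rho_\sigma(\|bx-y\|)$ at $b=1$ is $\frac12\mathbb E_Q[w_\sigma(r)r^2]$, which is positive in general.

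Theorem 3 is a worst-case statement. It uses a small inlier rate and a positive terminal scale, the latter as in the convergence theorems of [12]. It does not contradict the good performance of TLS on typical data. We have not optimized constants. We do not know whether the factor $1/\alpha$ in the iteration count, or the sample size $\alpha^{-3}$ for general $\mathcal C$, can be improved.

## A. Structure of The Appendix

- Section B collects basic facts and proves Lemma 1.
- Section C proves three lemmas, on the basin, the change of scale, and sampling.
- Sections D and E prove Theorem 2 and Proposition 1.
- Section F proves Theorem 3 and deduces Theorem 1.

We abbreviate $\delta=\delta(v)$ and $s=\min\{\sigma,1\}$. For a vector $z$, we write $\rho_\sigma(z)$ for $\rho_\sigma(\|z\|)$.

## B. Preliminaries and Proof of Lemma 1

**Losses.** There is a probability measure $\nu_\sigma$ on $(0,\infty)$ with
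$$w_\sigma(r)=\int\mathbf 1\{r\le\ell\}\,d\nu_\sigma(\ell),\qquad\rho_\sigma(r)=\tfrac12\int\min\{r,\ell\}^2\,d\nu_\sigma(\ell). \tag{5}$$
The function $\rho_\sigma(\sqrt{\cdot}\,)$ is concave. This gives the usual majorization
$$\rho_\sigma(r')-\rho_\sigma(r)\le\tfrac12w_\sigma(r)(r'^2-r^2), \tag{6}$$
and also
$$\rho_\sigma(r)\ge(r/\delta)^2\rho_\sigma(\delta)\ \ (r\le\delta),\qquad\rho_\sigma(\delta)\ge\rho(1)\min\{\delta,\sigma\}^2. \tag{7}$$
Assumption 1 yields
$$\sup_r\rho_\sigma'(r)\le C\sigma,\qquad\int\ell\,d\nu_\sigma\le C\sigma,\qquad\delta\int_\delta^\infty w_\sigma\le C\rho_\sigma(\delta)\ \ (\delta\ge\sigma). \tag{8}$$
For the last bound, rescale to $\sigma=1$. For large $\delta$ we have $\int_\delta^\infty w\le\delta w(\delta)/(a-1)$, and $\delta^2w(\delta)\le2\rho(\delta)$. For bounded $\delta\ge1$ the bound is immediate.

**Discrepancy.** Suppose that $|g|\le M$, and that for $b\ge0$ each of the sets $\{g>b\}$ and $\{g<-b\}$ is defined by two quadratic inequalities. Integrating over $b$ gives
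$$|\mathbb E_{\hat P}g-\mathbb E_Pg|\le2M\Delta. \tag{9}$$
Strict inequalities are allowed, by taking monotone limits of sets.

**Paths.** A chart of $\mathcal C$ at $I$ provides $\delta_0\in(0,1]$ with the following property. Every $v\in\mathcal C$ with $\delta\le\delta_0$ is the endpoint $v_1$ of a smooth path $v_\lambda=(T_{j,\lambda})_j$ in $\mathcal C$, with $v_0=I$ and
$$\|\partial_\lambda^nT_{j,\lambda}x\|\le(C\delta)^n\qquad(x\in\mathbb B,\ n=1,2). \tag{10}$$
If $\mathcal C$ is a subgroup, we take $v_\lambda=\exp(\lambda\xi)$ with $\|\xi\|\le C\delta$. Then (10) holds for every $n\ge1$. We shrink $\delta_0$ so that all residuals along these paths are at most $3$.

**Radial Functions.** For $u$ uniform on the unit sphere of $\mathbb R^n$, let
$$\Omega_n(r)=\mathbb E\cos(ru_1)=\sum_{k\ge0}\frac{(-r^2/4)^k}{k!\,(n/2)_k},$$
where $(\cdot)_k$ is the rising factorial. The series shows that
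$$\Omega_d'(r)=-\frac rd\,\Omega_{d+2}(r),\qquad\big(r^d\Omega_{d+2}(r)\big)'=d\,r^{d-1}\Omega_d(r). \tag{11}$$
By Bochner's theorem, $w$ is positive definite on $\mathbb R^{d+2}$ exactly when $w(r)=\mathbb E\,\Omega_{d+2}(Wr)$ for a random variable $W\ge0$. We assume this until the end of Section D. Since $w$ and $\Omega_{d+2}$ vanish at infinity, $W>0$ almost surely.

Let $\omega=Wu$, with $u$ independent of $W$ and uniform on the unit sphere of $\mathbb R^d$. Integrating the first identity of (11) gives
$$\rho(z)=d\,\mathbb E\,\frac{1-\cos\langle\omega,z\rangle}{W^2},\qquad H(z):=\nabla^2\rho(z)=d\,\mathbb E\big[uu^\top\cos\langle\omega,z\rangle\big]. \tag{12}$$
Hence $H$ is continuous, $H(0)$ is the identity matrix, and $\|H\|\le1$. Since $d\ge2$, the Riemann–Lebesgue lemma shows that $H$ vanishes at infinity.

A standard weight has the form $\mathbb Ee^{-Sr^2}$, where $S=1$ or $S$ has the Gamma law of shape $1-p/2$. In this case
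$$W=\sqrt{2S}\,\|Z\|,\qquad(\mathbb EW^{2k})^{1/(2k)}\le Ck\quad(k\ge1), \tag{13}$$
where $Z$ is an independent standard Gaussian vector in $\mathbb R^{d+2}$.

*Proof of Lemma 1.* The law $P^\circ$ is a confusion law. On bounded complex functions $g(\omega;j,x)$, the expression
$$\|g\|^2=\mathbb E_\omega\mathbb E_{P^\circ}\big[g(\omega;j,x)\overline{g(\omega;j,y)}\big]$$
is therefore a non-negative quadratic form. It defines a real Hilbert space after taking the quotient and completing. It satisfies $\|g\|^2\le\mathbb E_\omega\sup_{j,x}|g|^2$. Define
$$f(v)=\sqrt{\frac d2}\,\frac\sigma W\Big(e^{\mathrm i\langle\omega,T_jx\rangle/\sigma}-e^{\mathrm i\langle\omega,x\rangle/\sigma}\Big). \tag{14}$$
Rigid motions preserve $\|x-y\|$. Expanding the product and using (12), we obtain
$$\|f(v)-f(v')\|^2=\tfrac12\mathbb E_{P^\circ}\big[\rho_\sigma(T_jx-T_j'y)+\rho_\sigma(T_j'x-T_jy)-2\rho_\sigma(x-y)\big].$$
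By symmetry in $x$ and $y$, this equals $E_\sigma(v'^{-1}v)$.

The pointwise bound $|f(v)|\le\sqrt{d/2}\,\delta$ gives the upper bound in (4). The same construction with $Q$ in place of $P^\circ$ shows that $Q$ contributes a non-negative amount to $E_\sigma$. By (7) and (2), the inliers contribute at least $\alpha\kappa\rho_\sigma(\delta)$. The case $\sigma=\infty$ follows by taking limits. ∎

With $k_0=\kappa\rho(1)$, we conclude that
$$E_\sigma(v)\ge k_0\alpha\min\{\delta,\sigma\}^2. \tag{15}$$

## C. Auxiliary Lemmas for Theorem 2

### C.1. The Basin

**Lemma 2 (Star-Shaped Basin).** *There is $L\ge1/\delta_0$, depending only on $\mathcal C,\kappa,w,\alpha$, such that for all $\sigma<\infty$ and all $v\in\mathcal C$ with $\delta\le s/L$,*
$$\partial_\lambda E_\sigma(v_\lambda)\big|_{\lambda=1}\ge E_\sigma(v).$$
*For standard weights, $L$ can be chosen as in Theorem 2.*

*Proof.* Assume $v\ne I$ and write $f(\lambda)=f(v_\lambda)$. The derivatives below exist in the Hilbert norm, by dominated convergence. The left side of the claim is $2\langle f(1),f'(1)\rangle$, and the right side is $\|f(1)\|^2$. It therefore suffices to prove
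$$\|f(1)-f'(1)\|\le\tfrac12\|f(1)\|. \tag{16}$$
By (15), $\|f(1)\|\ge\sqrt{k_0\alpha}\,\delta$.

**General Case.** We have
$$f'(\lambda)=\mathrm i\sqrt{d/2}\,\langle u,\partial_\lambda T_{j,\lambda}x\rangle\,e^{\mathrm i\langle\omega,T_{j,\lambda}x\rangle/\sigma}.$$
By (10), $|f'(\lambda)-f'(1)|\le C\delta\,(\delta+\min\{1,W\delta/\sigma\})$ pointwise. Integrating over $\lambda$ gives
$$\|f(1)-f'(1)\|\le C\delta\Big(L^{-1}+\big(\mathbb E\min\{1,W^2/L^2\}\big)^{1/2}\Big).$$
The bracket tends to zero as $L\to\infty$, so (16) holds for large $L$. If $\mathbb EW^2<\infty$, then $L=C/\sqrt\alpha$ suffices.

**Subgroups and Standard Weights.** By Lemma 1, $\|f(\lambda)-f(\lambda')\|^2=E_\sigma(v_{\lambda-\lambda'})$ depends only on $\lambda-\lambda'$. Differentiating $n\ge1$ times in each variable shows that $a_n=\|f^{(n)}(\lambda)\|^2$ does not depend on $\lambda$. Differentiating this constant twice gives
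$$a_{n+1}=-\langle f^{(n)},f^{(n+2)}\rangle\le\sqrt{a_na_{n+2}}.$$
The sequence $(a_n)$ is thus log-convex, and $a_2/a_1\le(a_{k+1}/a_1)^{1/k}$ for every $k\ge1$. Also $a_1\ge\|f(1)\|^2\ge k_0\alpha\delta^2$.

Put $b=W/\sigma$. By Faà di Bruno's formula and (10), the $n$-th derivative of $e^{\mathrm i\langle\omega,T_{j,\lambda}x\rangle/\sigma}$ has modulus at most $(C\delta)^n\sum_\Pi b^{|\Pi|}$, where $\Pi$ runs over the partitions of an $n$-element set. Every partition is the cycle partition of some permutation, so the sum is at most $b(b+1)\cdots(b+n-1)$. By (13) and (14),
$$\sqrt{a_{k+1}}\le(C\delta)^{k+1}\big(\mathbb E(b+k)^{2k}\big)^{1/2}\le\delta\,(Ck\delta/s)^k.$$
Consequently
$$\sqrt{a_2/a_1}\le(k_0\alpha)^{-1/(2k)}\,Ck/L.$$
With $k=\lceil\Lambda\rceil$ and $L=C\Lambda$ for a large constant, this is at most $1/2$. Then $\|f(1)-f'(1)\|\le\frac12\sqrt{a_2}\le\frac14\sqrt{a_1}$, and so $\|f(1)\|\ge\frac34\sqrt{a_1}$. This proves (16). ∎

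### C.2. Changing the Scale

For $\theta\le1/2$ define
$$\varpi(\theta)=\sup_{1-\theta\le\gamma\le1}\Big\{\sup_z\|H(z/\gamma)-H(z)\|+\int_0^\infty(1+r)\,|w_\gamma'(r)-w'(r)|\,dr\Big\},$$
and let $\varpi_\infty(\sigma)=\sup_{\|z\|\le3/\sigma}\|H(z)-H(0)\|$.

By (12), $w$ is continuously differentiable on $(0,\infty)$, and by (8), $(1+r)w'$ is integrable. Dilations act continuously on this weighted $L^1$ space and on continuous functions vanishing at infinity. Hence $\varpi(\theta)\to0$ as $\theta\to0$. Clearly $\varpi_\infty(\sigma)\to0$ as $\sigma\to\infty$.

For standard weights, $\varpi(\theta)\le C\theta$ and $\varpi_\infty(\sigma)\le C/\sigma^2$. The second bound follows from (12) and (13). For the first, write $H(z)=w(r)\,\mathrm{Id}+w'(r)zz^\top/r$ with $r=\|z\|$, and differentiate in $\gamma$. The functions $rw'$ and $r^2w''$ are bounded, and $(1+r)(|w'|+r|w''|)$ is integrable.

**Lemma 3 (Change of Scale).** *Let $\delta\le\delta_0$ and $(1-\theta)\sigma\le\sigma_+\le\sigma$. Then*
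$$|E_{\sigma_+}(v)-E_\sigma(v)|\le C\varpi(\theta)\delta^2,\qquad|E_\sigma(v)-E_\infty(v)|\le C\varpi_\infty(\sigma)\delta^2. \tag{17}$$
*For standard weights and $\theta\le1/(8\Lambda)$,*
$$E_{\sigma_+}(v)-E_\sigma(v)\le C\theta\big(\Lambda E_\sigma(v)+\alpha\delta^2\big). \tag{18}$$

*Proof.* By (4), at every scale $E_\sigma(v_\lambda)$ and its first derivative vanish at $\lambda=0$. The function $\rho_{\sigma_+}-\rho_\sigma$ has zero gradient at the origin and Hessian of norm at most $\varpi(\theta)$. By (10), the second derivative of $(E_{\sigma_+}-E_\sigma)(v_\lambda)$ is at most $C\varpi(\theta)\delta^2$ in absolute value. This gives the first bound of (17). The second follows in the same way, since residuals along the path are at most $3$.

For (18), condition on $W$ in (14). This gives $E_\sigma(v)=\mathbb E\,G_v(W/\sigma)$, where $G_v$ does not depend on $\sigma$ and $0\le G_v\le d\delta^2/2$. For $\gamma=\sigma_+/\sigma$, the density of $Z/\gamma$ relative to that of $Z$ is at most $e^{\theta\|Z\|^2}$. By (13),
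$$E_{\sigma_+}(v)-E_\sigma(v)\le\mathbb E\big[G_v(W/\sigma)\,(e^{\theta\|Z\|^2}-1)\big].$$
On $\{\|Z\|^2\le8\Lambda\}$, the last factor is at most $16\theta\Lambda$. On the complement it is at most $\theta\alpha\|Z\|^2e^{\|Z\|^2/4}$, which has expectation $C\theta\alpha$. ∎

### C.3. Sampling and Noise

Let $\hat E_\sigma(v)=\hat F_\sigma(v)-\hat F_\sigma(I)$ and $D_\sigma=\hat E_\sigma-E_\sigma$.

**Lemma 4 (Uniform Deviations).** *Put $\varepsilon=\Delta+\alpha\tau/s$. For all $v\in\mathcal C$ and $0<\sigma\le\infty$,*
$$|D_\sigma(v)|\le C\varepsilon\big(s\min\{\delta,\sigma\}+\rho_\sigma(\delta)\big). \tag{19}$$
*If $\delta\le\delta_0$ and $(1-\theta)\sigma\le\sigma_+\le\sigma<\infty$, then*
$$|\partial_\lambda D_\sigma(v_\lambda)|\le C\varepsilon s\delta,\qquad|D_{\sigma_+}(v)-D_\sigma(v)|\le C\varpi(\theta)\,\varepsilon s\delta. \tag{20}$$

*Proof.* We split $\hat P-P^\circ$ into $\hat P-P$ and $P-P^\circ$.

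**Sampling.** Let $g=\min\{r(v),\ell\}^2-\min\{r(I),\ell\}^2$. Since $|r(v)-r(I)|\le\delta$ and $r(I)\le2$,
$$|g|\le\min\{\ell^2,\,2\ell\delta,\,\delta(\delta+4)\}.$$
For $b\ge0$ we have
$$\{g>b\}=\{r(I)^2<\ell^2-b\}\cap\{r(v)^2-r(I)^2>b\},$$
and $\{g<-b\}$ has the same form. By (5) and (9), the sampling part of $D_\sigma(v)$ has absolute value at most
$$\Delta\int\min\{\ell^2,2\ell\delta,\delta(\delta+4)\}\,d\nu_\sigma(\ell).$$
If $\delta\le\sigma$, the integral is at most $\min\{C\sigma\delta,\delta^2+4\delta\}\le C(s\delta+\rho_\sigma(\delta))$, by (7) and (8). If $\delta>\sigma$, it is at most
$$2\int\ell\min\{\ell,\delta\}\,d\nu_\sigma=4\rho_\sigma(\delta)+2\delta\int_\delta^\infty w_\sigma\le C\rho_\sigma(\delta).$$

Next, $\partial_\lambda\rho_\sigma(r(v_\lambda))$ is the $\nu_\sigma$-integral of
$$\mathbf 1\{r(v_\lambda)\le\ell\}\,\langle T_{j,\lambda}x-y,\ \partial_\lambda T_{j,\lambda}x\rangle.$$
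Bound (9) applies to this function with $M=C\delta\min\{\ell,1\}$. Since $\min\{\sigma r,1\}\le s(1+r)$,
$$\int\min\{\ell,1\}\,d\nu_\sigma\le Cs,\qquad\int\min\{\ell,1\}\,d|\nu_{\sigma_+}-\nu_\sigma|\le s\,\varpi(\theta).$$
These give the sampling parts of (20), the second after integration over $\lambda$.

**Noise.** For an inlier put $z=T_jx-x$ and $n=x-y$. The bound $\|H\|\le1$ and (8) give
$$|\rho_\sigma(z+n)-\rho_\sigma(n)-\rho_\sigma(z)|\le C\tau\min\{\delta,\sigma\}.$$
Along the path, replacing $y$ by $x$ changes $\partial_\lambda\rho_\sigma(T_{j,\lambda}x-y)$ by at most $C\tau\delta$. For $\rho_{\sigma_+}-\rho_\sigma$ the change is at most $C\varpi(\theta)\tau\delta$. Multiplying by $\alpha$ gives the noise parts of (19) and (20).

The case $\sigma=\infty$ of (19) follows by taking limits. ∎

## D. Proof of Theorem 2

Take $L$ from Lemma 2 and define
$$B_\sigma=\frac{k_0\alpha s^2}{4L^2}.$$
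We consider only scales with $\tau\le cs/L$. If $\sigma_t$ is such a scale, then so is every larger one. At these scales $\varepsilon\le2c\alpha/L$. We prove by induction that
$$\hat E_{\sigma_t}(v^{(t)})\le B_{\sigma_t}. \tag{21}$$
If $c$ is small enough, Lemma 4 shows that for $\delta\le s/L$,
$$|D_\sigma(v)|\le\frac{B_\sigma}8,\qquad|\partial_\lambda D_\sigma(v_\lambda)|\le\frac{B_\sigma}8,\qquad|D_{\sigma_+}(v)-D_\sigma(v)|\le\varpi(\theta)B_\sigma. \tag{22}$$

**Confinement.** Suppose that $\delta\ge s/L$. Then $\min\{\delta,\sigma\}\ge s/L$, so (7) gives $s\min\{\delta,\sigma\}\le L\rho_\sigma(\delta)/\rho(1)$. By (19), for small $c$,
$$|D_\sigma(v)|\le C\varepsilon L\rho_\sigma(\delta)\le\tfrac12\alpha\kappa\rho_\sigma(\delta).$$
By (4) and (7), $\hat E_\sigma(v)\ge2B_\sigma$. Hence, for $\sigma\le\infty$,
$$\hat E_\sigma(v)\le B_\sigma\quad\Longrightarrow\quad\delta(v)<s/L. \tag{23}$$
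Global minimizers have $\hat E_\sigma\le0$, so (23) proves the claim about them. It also shows that (21) implies the claim about the iterates.

**Initialization.** Let $\sigma_0\ge\bar\sigma\ge1$ and $B=B_{\sigma_0}=B_\infty$. The least-squares solution has $\hat E_\infty(v^{(0)})\le0$. By (23) and (22), $\delta(v^{(0)})<1/L$ and $E_\infty(v^{(0)})\le B/8$. Then (17) and (22) give
$$\hat E_{\sigma_0}(v^{(0)})\le B/4+C\varpi_\infty(\sigma_0)B/\alpha.$$
This is at most $B$ if $\bar\sigma$ is large. For standard weights, $\bar\sigma=C/\sqrt\alpha$ suffices.

**One IRLS Step.** Suppose that $\hat E_\sigma(v)\le B=B_\sigma$, so that $\delta<s/L$. The next iterate $v^+$ minimizes
$$q(v')=\tfrac12\mathbb E_{\hat P}\big[w_\sigma(r(v))\,r(v')^2\big]$$
over $\mathcal C$. By (6), for every $h\in[0,1]$,
$$\hat E_\sigma(v^+)\le\hat E_\sigma(v)+q(v_{1-h})-q(v).$$
At $\lambda=1$, the functions $q(v_\lambda)$ and $\hat E_\sigma(v_\lambda)$ have the same derivative. By Lemma 2 and (22), this derivative is at least $\hat E_\sigma(v)-B/4$. By (10),
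$$|\partial_\lambda^2q(v_\lambda)|\le C\delta^2\le C_1B/\alpha$$
for a constant $C_1\ge1$. Taking $h=\alpha/(2C_1)$ in Taylor's formula gives
$$\hat E_\sigma(v^+)\le(1-h)\hat E_\sigma(v)+\frac{hB}4+\frac{hB}4\le\Big(1-\frac h2\Big)B. \tag{24}$$

**One GNC Step.** By (22), (23) and (24), we have $\delta(v^+)<s/L$ and $E_\sigma(v^+)\le2B$. Lemma 3 and (22) give
$$\hat E_{\sigma_+}(v^+)-\hat E_\sigma(v^+)\le\begin{cases}C\varpi(\theta)B/\alpha&\text{in general},\\ C\theta\Lambda B&\text{for standard weights and }\theta\le1/(8\Lambda).\end{cases}$$
Choose $\theta\le h/8$ so small that this is at most $hB/4$. For standard weights, $\theta=c\alpha/\Lambda$ suffices. Then
$$\hat E_{\sigma_+}(v^+)\le(1-h/4)B\le(1-\theta)^2B\le B_{\sigma_+}.$$
This proves (21) and the theorem. ∎

## E. Proof of Proposition 1

Write $\sigma=\sigma_t$, $r_i^*=\|x_i-y_i\|$, $w_i=w_\sigma(r_i(v^{(t)}))$, $v^{(t+1)}=(T_j^+)_j$ and $\delta_+=\delta(v^{(t+1)})$. Comparing $v^{(t+1)}$ with $I$ in the weighted problem gives
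$$\frac1m\sum_iw_i\|T^+_{j_i}x_i-x_i\|^2\le\frac{2\delta_+}m\sum_iw_ir_i^*.$$

If $r_i^*=0$, then $w_i\ge w(1)$. Apply (9) to $\mathbf 1\{\|x-y\|^2\le0\}\,\|T_j^+x-x\|^2$ and use (2). The left side is then at least $w(1)(\alpha\kappa-2\Delta)\delta_+^2\ge w(1)\alpha\kappa\delta_+^2/2$.

If $r_i^*>0$, then $r_i^*\le r_i(v^{(t)})+\sigma$, which implies $w_i\le(\sqrt2\,\sigma/r_i^*)^{2-p}$. Substituting this on the right side gives $\delta_+\le\beta\sigma^{2-p}$. ∎

## F. Proofs of Theorems 3 and 1

### F.1. An Unstable Perturbation

**Lemma 5.** *If $w$ is not positive definite on $\mathbb R^{d+2}$, there is a real radial function $\psi\in C_c^\infty(\mathbb R^d)$ with*
$$\iint\rho(x-y)\,\langle\nabla\psi(x),\nabla\psi(y)\rangle\,dx\,dy>0.$$

*Proof.* Suppose that no such $\psi$ exists. Let $K=\operatorname{div}(w(\|z\|)z)$ be the Laplacian of $\rho$, viewed as a tempered distribution. Integration by parts gives $\langle K,\psi*\psi\rangle\ge0$. By density, this holds for all real radial Schwartz functions $\psi$. So the Fourier transform $\hat K$ is non-negative on squares of real radial Schwartz functions.

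If $\chi\in C_c^\infty$ is radial and non-negative, then $\chi+be^{-\|\cdot\|^2}$ is such a square for every $b>0$. Thus $\langle\hat K,\chi\rangle\ge0$. Since $\hat K$ is rotation invariant, it is a positive measure.

Let $\phi_b$ be the centered Gaussian density with covariance $b\,\mathrm{Id}$. Then
$$\langle K,\phi_b\rangle=\int w(\|z\|)\frac{\|z\|^2}b\,\phi_b(z)\,dz\longrightarrow d\qquad(b\to0).$$
By monotone convergence on the Fourier side, $\hat K$ is a finite measure, and $K(z)=d\,\mathbb E\,\Omega_d(W\|z\|)$ for a random variable $W\ge0$. In polar coordinates this reads $(r^dw)'=d\,r^{d-1}\mathbb E\,\Omega_d(Wr)$.

By (11) and the boundedness of $w$, we get $w(r)=\mathbb E\,\Omega_{d+2}(Wr)$ almost everywhere. Left-continuity extends this to every $r$. So $w$ is positive definite on $\mathbb R^{d+2}$, a contradiction. ∎

### F.2. Proof of Theorem 3

We choose $\sigma$ first, then an amplitude $\epsilon$, and finally $\alpha$ and $\eta$. In this proof, constants may depend on $\sigma$.

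**The Scene.** Let $\mu$ be uniform on $\mathbb B$, and put $g(x)=(\nabla\psi)(x/\sigma)$ with $\psi$ from Lemma 5. For small $\sigma$, the field $g$ is supported in $\frac12\mathbb B$. It has mean zero, and $g(Ux)=Ug(x)$ for $U\in \mathrm O(d)$. For small $\epsilon>0$,
$$Q(dx,dy)=\big(1+\epsilon\langle g(x),g(y)\rangle\big)\,\mu(dx)\mu(dy)$$
is a confusion law with marginals $\mu$. Let $P_{\rm in}$ be the law of $(x,x)$ with $x\sim\mu$. Let $F$ and $F_Q$ denote the expectations of $\rho_\sigma(Rx+\mathbf t-y)$ under $P_\eta$ and $Q$.

**The Landscape.** Write $F_Q(R,\mathbf t)=A(\mathbf t)+\epsilon G(R,\mathbf t)$, according to the two terms of the density. The matrix
$$\iint\rho_\sigma(x-y)\,g(x)g(y)^\top\,\mu(dx)\mu(dy)$$
commutes with $\mathrm O(d)$ and has positive trace. It therefore equals $\gamma\,\mathrm{Id}$ with $\gamma>0$. A change of variables gives
$$G(R,0)=\gamma\operatorname{tr}R. \tag{25}$$
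The function $G$ is bounded and Lipschitz in $\mathbf t$, because $\rho_\sigma$ is Lipschitz and $g$ has mean zero.

Under $\mu\otimes\mu$, the vector $x-y$ has a radial density that decreases strictly on $[0,2]$ and vanishes beyond. Hence $\Pr(\|x-y+\mathbf t\|\le\ell)$ is largest at $\mathbf t=0$. For $0<\ell<2$ this maximum is strict, and the probability vanishes when $\|\mathbf t\|\ge4$. Integrating against $\rho_\sigma'(\ell)$ shows that $A(\mathbf t)-A(0)$ is non-negative, and is bounded away from zero outside each neighborhood of $0$.

We claim that, for small $\epsilon$ and then small $\alpha$ and $\eta$,
$$F(R,\mathbf t)\le F(R_\pi,0)+\epsilon\gamma\vartheta/4\quad\Longrightarrow\quad\operatorname{tr}R\le d-4+\vartheta. \tag{26}$$
The components of $P_\eta$ other than $Q$ have total mass $\zeta\le\alpha+\eta$. Their loss is non-negative, and at $(R_\pi,0)$ it is at most $2$. For small $\zeta$, the premise of (26) therefore implies
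$$F_Q(R,\mathbf t)\le F_Q(R_\pi,0)+\epsilon\gamma\vartheta/2.$$
This gives both $G(R,\mathbf t)\le\gamma(d-4+\vartheta/2)$ and $A(\mathbf t)-A(0)\le C\epsilon$. For small $\epsilon$, the latter forces $\mathbf t$ to be so small that $|G(R,\mathbf t)-G(R,0)|\le\gamma\vartheta/2$. Now (25) proves (26).

**Population IRLS Turns in One Direction.** Let $\eta>0$. Consider one IRLS step under $P_\eta$ from $(R_\varphi,0)$, where $\varphi\in[0,\pi]$. Let its weight function $u$ satisfy Assumption 1, or let $u\equiv1$. Put $r_\varphi=\|R_\varphi x-y\|$, and let $X,Y\in\mathbb C$ represent the first two coordinates of $x,y$.

Both $P_\eta$ and $r_\varphi$ are invariant under the simultaneous action of $\mathrm{SO}(2)\times \mathrm O(d-2)$ on $x$ and $y$. So the weighted centroids vanish, and $\mathbb E[u(r_\varphi)yx^\top]$ is block diagonal. Its first block is multiplication by $z/2$, and its second block, present if $d\ge3$, is $\chi\,\mathrm{Id}$, where
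$$z=\mathbb E[u(r_\varphi)\bar XY],\qquad\chi=\mathbb E[u(r_\varphi)x_3y_3].$$

We first show that $\operatorname{Im}z>0$. The law $P$ is invariant under conjugating $X$ and $Y$. Its contribution is therefore
$$\tfrac{1-\eta}2\,\mathbb E_P\big[(u(r_\varphi)-u(r_{-\varphi}))\operatorname{Im}(\bar XY)\big].$$
This is non-negative, since $r_\varphi^2-r_{-\varphi}^2=-4\sin\varphi\,\operatorname{Im}(\bar XY)$ and $u$ is non-increasing. Under $P_{\rm bad}$ we have $\bar XY=\mathrm i|X|^2$, so its contribution is positive.

We next show that $\chi>0$. The contributions of $P_{\rm in}$ and $P_{\rm bad}$ are positive. For $Q$, by (5) it suffices to treat $u=\mathbf 1\{r\le\ell\}$ with $\ell\in(0,\infty]$.

- The term from $\mu\otimes\mu$ does not depend on $\varphi$. Reflecting $y_3$ shows that it is non-negative, and positive for $\ell\le1$. It is continuous in $\ell$ and asymptotic to a positive multiple of $\ell^d$ as $\ell\to0$. So it is at least $c\ell^d$ for $\ell\le1$.
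- The perturbation term is $O(\epsilon\ell^d)$ for $\ell\le1$. For $\ell>1$ it equals $\epsilon\|\mathbb E_\mu[x_3g(x)]\|^2\ge0$, because $g$ is supported in $\frac12\mathbb B$.

Thus $Q$ contributes a non-negative amount when $\epsilon$ is small, uniformly in $u$ and $\varphi$.

The cross-covariance is therefore $R_{\varphi^+}$ times a positive definite matrix, where $\varphi^+=\arg z\in(0,\pi)$. So $(R_{\varphi^+},0)$ is the unique weighted least-squares solution. By induction, starting with $u\equiv1$, every population iterate has this form.

**The Angle Approaches $\pi$.** Now take $u=w_\sigma$ and put $\Phi(\varphi)=F(R_\varphi,0)$. The law of $r_\varphi$ has no atoms at positive values, so we may differentiate under the expectation:
$$\Phi'(\varphi)=|z|\sin(\varphi-\varphi^+),\qquad|z|\le1. \tag{27}$$
Computing the contribution of each component separately, with (25), gives
$$\Phi'(\varphi)=-2(1-\zeta)\epsilon\gamma\sin\varphi+(1-\eta)\alpha M_1\sin\varphi-\eta M_2\cos\varphi.$$
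Here $M_1$ and $M_2$ are the expectations of $w_\sigma(r_\varphi)|X|^2$ under $P_{\rm in}$ and $P_{\rm bad}$. Both lie between $\mathbb E_\mu[w_\sigma(2|X|)|X|^2]>0$ and $1$.

Put $\varphi_0=\pi-\min\{1,\epsilon\gamma\vartheta/8\}$. For small $\alpha$ and $\eta>0$, there is $b>0$ such that
$$\Phi'(\varphi)\le-\epsilon\gamma\sin\varphi-\eta M_2\cos\varphi\le-b\qquad(0\le\varphi\le\varphi_0).$$
By (27), $\varphi^+\ge\varphi+b$ on this interval. So there is a finite time $t_0$, after the weights have settled at $w_\sigma$, at which the angle lies in $[\varphi_0,\pi]$. Since $|\Phi'|\le1$, the loss at that time is at most $F(R_\pi,0)+\epsilon\gamma\vartheta/8$.

**Finite Samples.** By (3), the discrepancy $\Delta_m$ between $\hat P$ and $P_\eta$ tends to zero in probability. By (5) and (9), the weighted moments of degree at most two converge uniformly in the pose.

Their population values are continuous at each $(R_\varphi,0)$. Indeed, a weight function has only countably many jumps, all at positive radii, where the residual has no atoms. The Procrustes solution is continuous at the non-degenerate moments found above. By induction over $t\le t_0$, the iterate $v^{(t_0)}$ converges in probability to its population counterpart. After time $t_0$, (6) shows that $\hat F_\sigma(v^{(t)})$ does not increase.

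For a fixed pose, the residual varies by at most $4$ over $\mathbb B\times\mathbb B$, and $\rho_\sigma$ is Lipschitz. Thus (9) gives $|\hat F_\sigma-F|\le2\Delta_m(F+C)$ at every pose. With probability tending to one, the premise of (26) therefore holds for all $v^{(t)}$ with $t\ge t_0$. This proves Part 2.

A global minimizer has $\hat F_\sigma\le\hat F_\sigma(R_\pi,0)$. The same deviation bound and (26), neither of which needs $\eta>0$, prove Part 1. ∎

### F.3. Proof of Theorem 1

If $w$ is positive definite on $\mathbb R^{d+2}$, then Theorem 2 with $\tau=0$ gives correctness.

Otherwise, take the instance $P$ of Theorem 3 with $\vartheta=1/2$ and a sufficiently small $\sigma<\sqrt{6/d}$. Let $\Delta_0,\bar\sigma,\theta>0$ be arbitrary. Choose a $(\bar\sigma,\theta)$-slow schedule that stops at $\sigma$, and a sufficiently small $\eta\in(0,\Delta_0/2)$.

With probability tending to one, samples from $P_\eta$ have discrepancy at most $\Delta_0$ from $P$, while $\operatorname{tr}R^{(t)}\le d-3$ for all large $t$. The trace bound gives $\|R^{(t)}-\mathrm{Id}\|_{\rm F}^2\ge6$. Hence
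$$\delta(v^{(t)})\ge\sqrt{6/d}>\sigma=\sigma_t$$
for all large $t$, and GNC-IRLS is not correct for $w$. ∎
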